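# Optimal Control of Connected Automated Vehicles at Signal-Free Intersections Under a Safe Distance Constraint: Arc Structure, Uniqueness and Explicit Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem, posed by Zhang and Cassandras, of a Connected Automated Vehicle (CAV) that approaches a signal-free intersection while minimizing a weighted sum of travel time and squared acceleration, subject to speed limits, control limits and a constant safe distance. For strictly feasible data with a positive minimum speed, we prove that exactly one trajectory satisfies the first-order optimality conditions, whatever the vehicle ahead does. Suppose further that all CAVs in a lane solve this problem and hold their speed for one safe distance past the control zone. Then the safety constraint is active, before arrival, on at most four disjoint intervals, and on at most one if the CAVs have the same control limits. In the latter case we give an explicit necessary and sufficient description of the optimal control for any combination of active constraints. With $n$ CAVs in the lane it has at most $2n+5$ affine arcs, and $2n-1$ can occur.

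## I. Introduction

CAVs can cross an intersection without traffic lights if each one plans its approach from the plans of those that arrived earlier. In the framework of [1], [2], a CAV entering a *Control Zone* (CZ) solves an optimal control problem that takes it to the *Merging Zone* (MZ), where the roads cross. To do this on line, it must know which constraints will be active and in what order, and it must be able to recognize an optimal trajectory.

Zhang and Cassandras [1] minimize travel time and energy jointly. Their Theorem 2 gives the optimal trajectory when no constraint is active. They also derive junction equations for one safety-constrained arc, and for speed and control constraints taken one at a time. They note that constrained and unconstrained arcs might alternate repeatedly. Their conditions are necessary ones, and the usual sufficiency results do not apply because the arrival time is not a convex function of the control.

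The case with no vehicle ahead is now well understood. Meng and Cassandras [3] treat free and fixed terminal times under speed and control limits. For a fixed terminal time, Mahbub and Malikopoulos [4] give activation conditions, and Tzortzoglou, Beaver and Malikopoulos [5] give all profiles in closed form. With a vehicle ahead, Han et al. [6] solve a related fixed-time problem for a leader with constant acceleration. Speed-dependent safety constraints are handled in [7]–[9] by piecing arcs together. The resulting equations can have several roots [7], and the sequence of arcs is usually sought by adding violated constraints one by one [10]. To our knowledge, neither a bound on this sequence nor a sufficient condition for optimality is available for the problem of [1].

This paper extends [1, Theorem 2] to the fully constrained problem. Throughout, the safe distance is constant, the terminal speed is free, the minimum speed is positive and the data are strictly feasible (Assumption 1). First, the optimality conditions determine a unique trajectory behind any leader (Theorem 1). Second, behind a leader that is itself optimally controlled and holds its speed just after the CZ (Assumption 2), the safety constraint is active on at most four intervals, and on at most one when the control limits agree (Theorem 2). Both numbers are attained. Third, for a lane of such CAVs we bound the number of arcs (Theorem 3) and, for common control limits, describe the solution explicitly (Theorem 4). The description includes touch points, which are classical in state-constrained control [11] but absent from the cases listed in [1].

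Section II states the model. Section III contains the results and their proofs. Section IV gives examples showing how far the bounds are attained and revisits an example of [1]. Section V concludes.

## II. The Intersection Model

CAV $i$ enters a CZ segment of length $L$ at time $t_i^0$ and reaches the MZ at time $t_i^m$. Its dynamics are
$$\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad p_i(t_i^0)=0,\qquad v_i(t_i^0)=v_i^0. \tag{1}$$
On $[t_i^0,t_i^m]$ it must satisfy
$$u_{i,min}\le u_i\le u_{i,max},\qquad v_{min}\le v_i\le v_{max}, \tag{2}$$
$$p_k-p_i\ge\delta, \tag{3}$$
where $u_{i,min}<0<u_{i,max}$, $\delta>0$, and $k$ is the vehicle physically ahead of $i$. The position $p_k$ is a known, continuously differentiable, non-decreasing function. If no vehicle is ahead, we take it to be a constant larger than $L+\delta$.

The coordinator also supplies a lower bound
$$t_i^m\ge \underline t_i. \tag{4}$$
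In [1, Theorem 1] this bound separates $i$ from earlier CAVs in the MZ, with turns taken into account. Here it may be any number. Given a weight $\gamma\ge0$, the CAV solves
$$P:\qquad \min_{u_i,\,t_i^m}\ \int_{t_i^0}^{t_i^m}\Big[\gamma+\tfrac12u_i^2(t)\Big]dt\quad\text{s.t. (1)–(4) and } p_i(t_i^m)=L .$$
As in the CZ analysis of [1], constraint (3) is imposed up to $t_i^m$. Motion inside the MZ is a separate problem that we do not treat.

Let $p_i^b$ be the *braking trajectory*, which applies $u_{i,min}$ until the speed is $v_{min}$ and then cruises. Let $t_i^U$ be the time at which it reaches $L$. Every trajectory obeying (2) has $p_i\ge p_i^b$, so the upper bound $t_i^m\le t_i^U$ of [1] holds automatically. Moreover, $P$ is feasible if and only if $\underline t_i\le t_i^U$ and $p_i^b\le p_k-\delta$ on $[t_i^0,t_i^U]$. Indeed, a feasible trajectory gives $p_i^b\le p_i\le p_k-\delta$ up to $t_i^m$ and $p_i^b\le L\le p_k-\delta$ afterwards, and for the converse one can use $p_i^b$ itself. We assume the strict form of this condition.

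**Assumption 1.** $0<v_{min}<v_i^0<v_{max}$, $\ \underline t_i<t_i^U$, and $p_i^b<p_k-\delta$ on $[t_i^0,t_i^U]$.

Let $\theta_i$ be the first time $t\ge\max\{t_i^0,\underline t_i\}$ at which $p_k(t)\ge L+\delta$. Then $\theta_i<t_i^U$, and every feasible trajectory has $t_i^m\ge\theta_i$.

The next assumption is used only where stated. It is the convention of the safety-constrained examples in [1], and a similar one is made in [7].

**Assumption 2.** After leaving the CZ, each CAV keeps its speed over a distance $\delta$.

## III. Optimal Control of CAVs in the CZ

### A. Optimality Conditions

In this subsection and the next we drop the index $i$, set $t^0=0$, and write $T=t^m$ and $q=p_k-\delta$. The *contact set* of a trajectory is
$$\mathcal C=\{t\in[0,T):p(t)=q(t)\}.$$
We write $\operatorname{sat}$ for the projection onto $[u_{min},u_{max}]$.

**Definition 1.** A feasible trajectory is an *extremal* if there are a Lipschitz function $w$ on $[0,T]$ and a bounded, right-continuous, non-increasing function $a$ on $[0,T)$ such that:

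- **(E1)** $u=\operatorname{sat}(w)$ and $w(T)=0$.
- **(E2)** Almost everywhere, $\dot w=a$ if $v_{min}<v<v_{max}$; $\ w=\dot w=0\le a$ if $v=v_{min}$; and $w=\dot w=0\ge a$ if $v=v_{max}$.
- **(E3)** $a$ is constant on every interval that does not meet $\mathcal C$.
- **(E4)** $\gamma+a(T^-)v(T)\ge0$, with equality if $T>\theta$.

These are the conditions obtained by directly adjoining the constraints [12], with $a=\lambda^p$ and $w=-\lambda^v$ in the notation of [1]. By (E2), almost everywhere
$$\dot w-a\ge0\ \text{ if } v>v_{min},\qquad \dot w-a\le0\ \text{ if } v<v_{max}. \tag{5}$$
We derive the conditions from scratch, so that no arc structure or continuity is presupposed.

**Lemma 1.** Under Assumption 1, $P$ has a solution, and every solution is an extremal.

*Proof.* Let $K$ be the set of $u\in L^2(0,t^U)$ that satisfy (2) on $[0,t^U]$ and $p\le\min\{q,L\}$ on $[0,\theta]$. Each $u\in K$ reaches $L$ at a unique time $T(u)\in[\theta,t^U]$ and is feasible on $[0,T(u)]$. Conversely, every feasible control, extended by zero, belongs to $K$. Thus $P$ amounts to minimizing $\gamma T(u)+\frac12\|u\|^2$ over $K$.

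The set $K$ is convex and weakly compact. Weak convergence of controls implies uniform convergence of positions and, since $v\ge v_{min}>0$, convergence of $T(u)$. Hence a minimizer $u$ exists.

Put $T=T(u)$ and $\eta=\gamma/v(T)$. For $\tilde u\in K$, the derivative of $T(\cdot)$ at $u$ in the direction $\tilde u-u$ is $-[\tilde p(T)-p(T)]/v(T)$. Therefore $u$ satisfies the first-order condition of, and so solves, the convex problem of minimizing $\frac12\|\tilde u\|^2-\eta\tilde p(T)$ over $K$ with $T$ held fixed.

We use the multiplier theorem [13, Sec. 8.3, Theorem 1]. It concerns a convex function minimized over a convex set under a convex constraint with values in an ordered normed space. If some point maps to the interior of the negative cone, a minimizer also minimizes the Lagrangian for a non-negative multiplier satisfying complementary slackness.

By Assumption 1, the braking control multiplied by $1-\epsilon$ satisfies all state constraints strictly for small $\epsilon>0$. We thus obtain finite non-negative measures $\mu,\nu^+,\nu^-$ supported where the position, upper speed and lower speed constraints are active, respectively. Let $\nu=\nu^+-\nu^-$. Pointwise minimization of the Lagrangian over the control limits gives $u=\operatorname{sat}(w)$, where
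$$w(t)=\eta(T-t)_+-\int(s-t)_+\,d\mu(s)-\nu\big((t,t^U]\big).$$
Consequently $w(t^U)=0$ and
$$dw=a\,dt+d\nu,\qquad a(t)=\mu\big((t,\theta]\big)-\eta\,\mathbf 1_{\{t<T\}}.$$

Suppose $v(t)=v_{max}$. Then $t>0$, and the one-sided derivatives of $v$ give $w(t^-)\ge0\ge w(t)$; at $t=t^U$ the second inequality holds by definition. Since $w(t)-w(t^-)=\nu^+(\{t\})\ge0$, both values are zero. The same holds where $v=v_{min}$.

So $w$ is continuous, vanishes on the closed set where the speed is at a limit, and has the bounded derivative $a$ almost everywhere off that set. It is therefore Lipschitz, with $\dot w=0$ almost everywhere on that set. The identity $d\nu=(\dot w-a)\,dt$ now gives the signs in (E2).

Since $a=0$ after $T$, we have $w(T)=w(t^U)=0$. Condition (E3) follows from the support of $\mu$. Finally, $a(T^-)=\mu(\{T\})-\eta$, and $\mu(\{T\})=0$ if $T>\theta$. This is (E4). ∎

The building block of the solution is the following. A *ramp of slope* $\alpha$ is a continuous function on an interval that has derivative $\alpha$, except possibly on one subinterval, its *pause*, where it vanishes. Along a pause the speed must equal $v_{min}$ if $\alpha>0$ and $v_{max}$ if $\alpha<0$. A ramp of slope zero is a constant.

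**Lemma 2.** Every extremal has the following properties.

(a) $w$ is non-decreasing while $a>0$ and non-increasing afterwards. For $t<t'$ we have $w(t')\ge\min\{w(t),0\}$. The same statements hold for $u$.

(b) On an interval where $a\equiv\alpha$, $w$ is a ramp of slope $\alpha$.

(c) The set $I=\{w>u_{max}\}$ is an interval. Let $\hat w=\min\{w,u_{max}\}$, and let $\hat a$ equal $0$ on $I$ and $a$ elsewhere. Then $\hat a$ is non-increasing, and $(\hat w,\hat a)$ satisfies (E2).

*Proof.* Part (a) follows from $\dot w\in\{a,0\}$ and $w(T)=0$.

In (b) the case $\alpha=0$ is immediate. Otherwise $w$ is monotone, so its zero set is an interval. By (E2), $\dot w=\alpha$ off this interval, and if the interval has positive length, the speed there is at the stated limit.

In (c), $I$ is an interval by (a). As $w$ decreases on leaving $I$, we have $a<0$ somewhere in $I$, and hence at all times after $I$. Likewise $a>0$ at all times before $I$. Thus $\hat a$ is non-increasing. On $I$ both $\hat a$ and the derivative of $\hat w$ vanish, and the speed is almost everywhere strictly between its limits. This gives (E2). ∎

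### B. Uniqueness and Problem Decomposition

**Theorem 1.** Under Assumption 1, there is exactly one extremal trajectory. It is the unique solution of $P$.

*Proof.* By Lemma 1, it suffices to show that two extremals coincide. Label them 1 and 2 with $T_1\le T_2$, and write $\Delta p=p_1-p_2$, and similarly for the other variables.

*Step 1.* We begin with the standard monotonicity argument for convex Hamiltonian systems (cf. [14]). On $[0,T_1)$ let $F=\Delta v\,\Delta w-\Delta p\,\Delta a$. Then $F(0)=0$ and
$$dF=\big[\Delta u\,\Delta w+\Delta v\,(\Delta\dot w-\Delta a)\big]dt-\Delta p\;d(\Delta a).$$
The first term is at least $(\Delta u)^2$ by (E1), and the second is non-negative by (5). The last term is non-negative because $a_1$ decreases only where $p_1=q\ge p_2$, and $a_2$ only where $p_2=q\ge p_1$. Hence
$$F(t)\ge\int_0^t(\Delta u)^2ds. \tag{6}$$
If $T_1=T_2$, then $F(T_1^-)=0$ and the extremals coincide. Assume from now on that $T_1<T_2$.

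*Step 2.* Since $\Delta p(T_1)>0$, there is a last time $\sigma\in[0,T_1)$ with $\Delta p(\sigma)=0$. We have $p_2<p_1\le q$ on $(\sigma,T_1]$ and $p_2<L\le q$ on $[T_1,T_2)$. Also $T_2>\theta$. By (E3) and (E4),
$$a_2=-\gamma/v_2(T_2)\quad\text{on }(\sigma,T_2). \tag{7}$$
By Lemma 2(b) and $w_2(T_2)=0$, the function $w_2$ is non-negative, non-increasing and convex on $[\sigma,T_2]$.

Because $\Delta p>0$ just after $\sigma$, we have $\Delta v(\sigma)\ge0$. We also have $\Delta w(\sigma)\ge0$. Otherwise (6) at $\sigma$ would force $\Delta v(\sigma)=0$, and $\Delta u\le0$ near $\sigma$ would then give $\Delta p\le0$ just after $\sigma$.

*Step 3.* We show that the earlier arrival is at least as fast:
$$v_1(T_1)\ge v_2(T_2). \tag{8}$$
Since $w_1(\sigma)\ge w_2(\sigma)\ge0$, Lemma 2(a) gives $u_1\ge0$ on $[\sigma,T_1]$. If $w_2(\sigma)=0$, then $v_2(T_2)=v_2(\sigma)\le v_1(\sigma)\le v_1(T_1)$.

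Now let $w_2(\sigma)>0$, and suppose that (8) fails. Then $v_{min}<v_1<v_{max}$ on $(\sigma,T_1]$, so $\dot w_1=a_1$ and $w_1$ is concave there. With $\ell_j=T_j-\sigma$ and $s\in[0,1]$,
$$w_1(\sigma+\ell_1s)\ge(1-s)w_1(\sigma)\ge(1-s)w_2(\sigma)\ge w_2(\sigma+\ell_2s).$$
Hence the numbers $m_j=\int_0^1s\,u_j(\sigma+\ell_js)\,ds$ satisfy $m_1\ge m_2\ge0$. As $u_2$ is non-increasing,
$$2\ell_2m_2\le\int_\sigma^{T_2}u_2\,dt<v_2(T_2).$$
Integration by parts shows that extremal $j$ covers the distance $D_j=\ell_jv_j(T_j)-\ell_j^2m_j$ after $\sigma$. Therefore
$$D_2-D_1>(\ell_2-\ell_1)\big[v_2(T_2)-(\ell_1+\ell_2)m_2\big]>0 .$$
But both distances equal $L-p_1(\sigma)$. This contradiction proves (8).

*Step 4.* By (E4), (7) and (8), $\Delta a(T_1^-)\ge0$. By (8) and $u_2\ge0$, $\Delta v(T_1)\ge0$. Moreover, $\Delta w(T_1)=-w_2(T_1)\le0$ and $\Delta p(T_1)>0$. Thus $F(T_1^-)\le0$. By (6), $\Delta u=0$ on $[0,T_1]$, which contradicts $\Delta p(T_1)>0$. ∎

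In [1], the bounds on the terminal time are handled by solving without them and then moving to a violated bound. The next result shows that this is exact. Let $E(T)$ be the least value of $\frac12\int u^2$ among feasible trajectories arriving at time $T$.

**Corollary 1.** Under Assumption 1, the feasible arrival times form an interval $[T_{min},t^U]$. It contains a time $T_e$ such that $E$ is strictly decreasing and strictly convex on $[T_{min},T_e]$, and strictly increasing on $[T_e,t^U]$. Consequently:

(i) If the arrival is further restricted to a closed interval containing a feasible time, the optimal arrival time is the point of that interval nearest to the solution of $P$.

(ii) For $T_{min}<T<t^U$, the optimal trajectory with fixed terminal time $T$ solves $P$ for some $\gamma\ge0$ and some $\underline t$ satisfying Assumption 1.

*Proof.* The map $T(\cdot)$ is weakly continuous on the convex, weakly compact set $K$. So its range is a compact interval, and $E$ is attained, bounded and lower semicontinuous.

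Let $u_e$ be the unique element of least norm in $K$, and put $T_e=T(u_e)$. Take an optimal control for a time $T'\ne T_e$. On the segment joining it to $u_e$, all arrival times between $T_e$ and $T'$ occur, and every other point has energy below $E(T')$. This proves the monotonicity statements.

Consider the convex hull of the compact set $\{(T,y):T_{min}\le T\le T_e,\ E(T)\le y\le E(T_{min})\}$. Suppose its lower boundary contains a segment. The ends of a maximal such segment are extreme points, so they lie on the graph of $E$, and the slope is $-\gamma$ for some $\gamma>0$. Both ends then minimize $\gamma T+E(T)$ over all feasible $T$, contrary to Theorem 1. Hence every point of the lower boundary is extreme, and this boundary is the graph of $E$ and is strictly convex.

It follows that $\gamma T+E(T)$ strictly decreases up to its minimizer and strictly increases after it, which gives (i). For (ii), take $-\gamma$ to be a subgradient of $E$ at $T$ if $T<T_e$. Otherwise take $\gamma=0$ and $\underline t=T$. ∎

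### C. Constrained Optimal Control Analysis

We now restore the indices and use the fact that CAV $k$ has solved a problem of the same kind. Its weight, its lower bound and the motion of the vehicle ahead of it are arbitrary. In what follows, an interval may be a single point.

**Theorem 2.** Let CAVs $k$ and $i$ follow their optimal trajectories, each under Assumption 1. Under Assumption 2, the contact set $\mathcal C_i$ is a union of at most
$$c=1+\mathbf 1_{\{u_{i,min}<u_{k,min}\}}+2\cdot\mathbf 1_{\{u_{i,max}<u_{k,max}\}}$$
intervals. In particular, it is empty or a single interval if the two CAVs have the same control limits. Without Assumption 2, the same bound holds for the contact times up to $t_k^m$.

When no speed or control limit is active, the idea is that of the positivity principle for a clamped beam [15]. The leader's acceleration is concave, the follower's is affine between contacts, and a non-negative gap with concave second derivative cannot vanish to first order at both ends unless it is zero. The proof below adapts this idea to active limits.

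*Proof.* Let $g=p_k-p_i-\delta$ and $h=\dot g=v_k-v_i$. Under Assumption 2, set $w_k=u_k=0$ after $t_k^m$. This is the true control up to every contact time, since $p_k<L+\delta$ there. Without Assumption 2, consider only times up to $t_k^m$.

As $g(t_i^0)>0$, each contact time is an interior minimum of $g$, so $h$ vanishes there. Call an open interval an *excursion* if its ends are contact times and $g>0$ inside. It suffices to show that there are at most $c-1$ excursions.

*Step 1: a sign pattern.* On an excursion, $h$ vanishes at both ends and at a maximum of $g$. It is positive somewhere before that maximum and negative somewhere after it. Taking a component of $\{h>0\}$ and a later component of $\{h<0\}$, we find times $r_1<r_2<r_3<r_4$ in the excursion such that
$$h>0\text{ on }[r_1,r_2],\qquad h<0\text{ on }[r_3,r_4],$$
$$\dot h(r_1)>0>\dot h(r_2),\qquad \dot h(r_3)<0<\dot h(r_4). \tag{9}$$
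We may assume $r_4\le t_k^m$. Indeed, if $r_4>t_k^m$, then $u_i(r_4)<u_k(r_4)=0$, and Lemma 2(a) gives $u_i<0$ at all earlier times. So $\dot h>0$ at all times in $[t_k^m,r_4]$ at which it is defined. Hence $r_3<t_k^m$, and we can replace $r_4$ by $t_k^m$.

*Step 2: exceptional times.* Let $A=\{t:u_k(t)>u_{i,max}\}$. If $u_{i,min}\ne u_{k,min}$, let
$$B=\{t:w_k(t)<\max\{u_{i,min},u_{k,min}\}\},$$
and otherwise let $B=\emptyset$. By Lemma 2(a), $A$ is an interval and $B$ is an initial interval.

No excursion lies in $A$, since $\dot h>0$ there. For $B$ there are two cases.

- If $u_{i,min}>u_{k,min}$, then $\ddot g<0$ on $B$, so $B$ contains no contact time. Being an initial interval, $B$ then meets no excursion, and its right end lies in none.
- If $u_{i,min}<u_{k,min}$, then $u_k=u_{k,min}$ on $B$. An excursion lying in $B$ would have $u_i(r_3)>u_{k,min}>u_i(r_4)$ by (9), contrary to Lemma 2(a).

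*Step 3: every excursion meets $A\cup B$.* Let $(\hat w_k,\hat a_k)$ be as in Lemma 2(c), and let $\operatorname{sat}_i$ denote the projection onto the control range of CAV $i$. Outside $A\cup B$ we have $u_k=\operatorname{sat}_i(\hat w_k)$, while $u_i=\operatorname{sat}_i(w_i)$.

Suppose an excursion misses $A\cup B$, and put $z=\hat w_k-w_i$. Since $\operatorname{sat}_i$ is monotone, (9) gives
$$z(r_1)>0>z(r_2),\qquad z(r_3)<0<z(r_4).$$
On $[r_1,r_2]$ we have $v_k>v_i$, so $v_k>v_{min}$ and $v_i<v_{max}$. Then (5) gives $\dot z\ge\hat a_k-a_i$. In the same way, $\dot z\le\hat a_k-a_i$ on $[r_3,r_4]$. Therefore
$$\int_{r_1}^{r_2}(\hat a_k-a_i)\,dt<0<\int_{r_3}^{r_4}(\hat a_k-a_i)\,dt .$$
This is impossible, because $\hat a_k$ is non-increasing and $a_i$ is constant on the excursion by (E3).

By Steps 2 and 3, every excursion contains an end of $A$ or the right end of $B$. The former requires $u_{i,max}<u_{k,max}$, and the latter requires $u_{i,min}<u_{k,min}$. As excursions are disjoint, there are at most $c-1$ of them. ∎

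An *arc* of a control is a maximal interval of positive length on which it is affine.

**Theorem 3.** Let all CAVs in a lane follow their optimal trajectories under Assumptions 1 and 2. Let $n$ be the number of CAVs in the CZ segment at time $t_i^0$, including $i$, so that $n\le1+L/\delta$. Then $u_i^*$ is continuous and piecewise affine, with at most $5n+5$ arcs. If the CAVs have the same control limits, it has at most $2n+5$ arcs.

*Proof.* Number these CAVs $1,\dots,n$ from the front. Let $\bar c=4$ in general and $\bar c=1$ for common limits. By (E1) and (E2), $\dot u_j\in\{0,a_j\}$ almost everywhere.

By Theorem 2 and (E3), $a_j$ takes at most $\bar c+1$ values outside $\mathcal C_j$. On a contact interval of positive length, $u_j$ equals the control of the vehicle ahead. For $j=1$ that control is zero after $t_i^0$. By induction, apart from a null set, $\dot u_i$ takes at most $(\bar c+1)n$ nonzero values.

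Let $\alpha$ be one of them. The set $\{a_i=\alpha\}$ is an interval on which $w_i$ is a ramp. So $\dot u_i=\alpha$ on one interval, or on two separated by a pause. In the latter case $u_i$ changes sign, which happens at most once by Lemma 2(a). Hence there are at most $(\bar c+1)n+1$ non-constant arcs, and $\dot u_i=0$ almost everywhere else.

On a constant arc, $u_i$ is at a control limit, or is zero, or else $a_i=0$ and $u_i$ is at its maximum. Its value is thus $u_{i,min}$, $0$ or $\max u_i$. By Lemma 2(a), the first and last values occur on at most one arc each, and the value $0$ on at most two. The total is at most $(\bar c+1)n+5$. ∎

### D. Analytical Solution

We can now describe the optimal control for every combination of active constraints. As before, $u_k$ is taken to be zero after $t_k^m$.

**Theorem 4.** Let the CAVs ahead of $i$ in its lane follow their optimal trajectories. Suppose that Assumptions 1 and 2 hold for them and for $i$, and that all have the same control limits. A feasible trajectory of CAV $i$ with arrival time $T$ is optimal if and only if $u_i=\operatorname{sat}(w)$, where $w$ is continuous, $w(T)=0$, and
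$$w(t)=\begin{cases}R_1(t),&t\in[t_i^0,\tau_1],\\ u_k(t),&t\in(\tau_1,\tau_2),\\ R_2(t),&t\in[\tau_2,T].\end{cases} \tag{10}$$
Here $t_i^0<\tau_1\le\tau_2\le T$, the functions $R_1,R_2$ are ramps of slopes $\alpha_1,\alpha_2$, and the following conditions hold:

- **(C1)** Either $p_i(\tau_1)=p_k(\tau_1)-\delta$ and $v_i(\tau_1)=v_k(\tau_1)$, or else $\tau_1=\tau_2=T$ and $\alpha_1=\alpha_2$.
- **(C2)** $\alpha_1\ge\beta_1\ge\dots\ge\beta_r\ge\alpha_2$, where $\beta_1,\dots,\beta_r$ are the slopes of the successive arcs of $u_k$ meeting $(\tau_1,\tau_2)$, omitting arcs along which the speed stays at a limit.
- **(C3)** $\gamma+\alpha_2v_i(T)\ge0$, with equality if $T>\theta_i$.

*Proof.* The control $u_k$ is piecewise affine by Theorem 3.

*Necessity.* Let $(w_i,a_i)$ belong to the optimal trajectory. If $\mathcal C_i$ is empty, then $a_i$ is constant, and Lemma 2(b) gives (10) with the second alternative in (C1).

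Otherwise, by Theorem 2, the closure of $\mathcal C_i$ is an interval $[\tau_1,\tau_2]$. Put $\alpha_1=a_i(t_i^0)$ and $\alpha_2=a_i(T^-)$. Lemma 2(b) gives the two ramps, the first alternative in (C1) holds, and (C3) is (E4). If $\tau_1=\tau_2$, then (C2) reads $\alpha_1\ge\alpha_2$ and we are done.

Let $\tau_1<\tau_2$. The gap $g$ is positive before $\tau_1$, and $g(\tau_1)=\dot g(\tau_1)=0$. So there are times $t<\tau_1$ arbitrarily close to $\tau_1$ with $\ddot g(t)>0$, that is,
$$u_{min}\le u_i(t)<u_k(t)\le u_{max}.$$
It follows that $w_i(\tau_1)\le u_{max}$ and, by Lemma 2(a), that $u_k>u_{min}$ on $[\tau_1,\tau_2]$. Likewise $w_i(\tau_2)\le u_{max}$, by the same argument to the right of $\tau_2$ if $\tau_2<T$, and by (E1) if $\tau_2=T$.

Thus $u_k=u_i=\min\{w_i,u_{max}\}$ on $[\tau_1,\tau_2]$, and the interval $\{w_i>u_{max}\}$ either lies in $(\tau_1,\tau_2)$ or misses $[\tau_1,\tau_2]$. In the first case take the pair $(\hat w_i,\hat a_i)$ of Lemma 2(c), and in the second keep $(w_i,a_i)$. The first member of the pair has the form (10). By (E2), the $\beta_j$ are successive values of the second member, which is non-increasing from $\alpha_1$ to $\alpha_2$. This proves (C2).

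*Sufficiency.* Define a right-continuous step function $a$ equal to $\alpha_1$ on the first ramp, to $\beta_j$ on the corresponding arc, and to $\alpha_2$ on the last ramp. On an omitted arc, let $a$ keep its preceding value. By (C2), $a$ is non-increasing.

Condition (E2) is immediate except for the sign of $a$ on omitted arcs. Suppose $v_i=v_{min}$ on such an arc, and let $s>t_i^0$ be the start of the maximal interval containing it on which $v_i=v_{min}$. Just before $s$, the function $w$ is affine and negative, and $w(s)=0$. So $a>0$ there, and $a$ does not change between $s$ and the end of the arc. The case $v_i=v_{max}$ is symmetric.

Under the first alternative in (C1), the gap is zero throughout $[\tau_1,\tau_2]$, and $a$ changes only there. Under the second, $a$ is constant. This gives (E3).

Finally, (C3) gives (E4) directly unless $\tau_2=T$ and the first alternative holds. In that case $p_k(T)=L+\delta$, so $T=\theta_i$, and (E4) follows from $a(T^-)\ge\alpha_2$. The trajectory is therefore an extremal, and it is optimal by Theorem 1. ∎

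**Remark 1.** To apply Theorem 4, one chooses the arcs of $u_k$ containing $\tau_1$ and $\tau_2$, and a pattern of saturation and pause for each ramp. There are $O(n^2)$ choices. Each gives polynomial equations and inequalities in a bounded number of unknowns, together with a feasibility check on a piecewise cubic. Any candidate that passes is the global optimum. By Corollary 1(ii), the same description applies to fixed terminal times in $(T_{min},t_i^U)$.

**Remark 2.** With no active constraint, Theorem 4 reduces to [1, Theorem 2]. The case $\tau_1=\tau_2=\tau<T$ is a touch point. Suppose no speed or control limit is active, and put $x=\tau-t_i^0$, $y=T-\tau$ and $\omega=u_i(\tau)$. The unknowns $\tau,T,\omega,\alpha_1,\alpha_2$ then satisfy (C3) and
$$\begin{aligned}v_i^0+\omega x-\tfrac12\alpha_1x^2&=v_k(\tau),\\ v_i^0x+\tfrac12\omega x^2-\tfrac13\alpha_1x^3&=p_k(\tau)-\delta,\\ p_k(\tau)-\delta+v_k(\tau)y+\tfrac13\omega y^2&=L,\\ \omega+\alpha_2y&=0 .\end{aligned} \tag{11}$$

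## IV. Examples

By Theorem 1, an example is certified by exhibiting $w$ and $a$. In the first two examples, each lower bound $\underline t$ is set to the stated arrival time, so that (E4) is an inequality. The speed limits are chosen so that they are never reached, and $a=\dot w$.

*Four contact times.* Let the control ranges be $[-1,7]$ for CAV $k$ and $[-4,6]$ for CAV $i$, and let
$$w_k(t)=\min\Big\{2t-5,\ \frac{t+2}2,\ \frac{26-t}2,\ 43-2t\Big\},\qquad t\le21.5,$$
$$w_i(t)=10-|t-12|,\qquad -1\le t\le22 .$$
Take $v_i(0)=v_k(0)=10$, $t_i^0=-1$, $L=p_i(22)=p_k(21.5)$ and $\delta=p_k(0)-p_i(0)$. The time $t_k^0$ is determined by $p_k(t_k^0)=0$. With $u_k=0$ after $21.5$, the function $\ddot g=u_k-u_i$ is affine between the following points.

| $t$ | −1 | 0 | 2 | 4 | 8 | 12 | 16 | 20 | 21.5 | 22 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\ddot g$ | 2 | 1 | −1 | 1 | −1 | 1 | −1 | 1 | −1/2 | 0 |

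On each of $[0,4]$, $[4,12]$ and $[12,20]$, $\ddot g$ is V-shaped and symmetric with zero mean. Also $\ddot g>0$ on $[-1,0]$ and $\dot g>0$ on $(20,22]$. Hence $g\ge0$ and $\mathcal C_i=\{0,4,12,20\}$. The distance $\delta=\frac12v_k(21.5)-g(22)$ is positive, since $v_k(21.5)=92.25$ and $g(22)\le2$.

Give the vehicle ahead of $k$ the prescribed position $p_k+\delta+\epsilon(3-t)_+^3$, with $\epsilon>0$ small. Both $w_k$ and $w_i$ are concave, with corners only at contact times, and (E4) holds for large $\gamma$. Assumption 1 holds because CAV $k$ is strictly ahead of its braking trajectory for $t>2$, and CAV $i$ for $t>-1$. Both trajectories are therefore optimal, and the bound $c=4$ in Theorem 2 is attained.

*A control with $2n-1$ arcs.* Take common control limits that are never reached. Let CAV 1 enter an empty lane at time $0$ with $u_1(t)=-b(1-t/T_1)$, where $0<bT_1<v_1^0/2$, and set $L=p_1(T_1)$. Fix times
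$$0<s_n<\dots<s_2<s_2'<\dots<s_n'<T_1 .$$
For $j\ge2$, define
$$p_j(t)=p_{j-1}(t)-\delta-\delta(s_j-t)_+^3,\qquad t\le s_j',$$
starting from the time $t_j^0$ at which this expression vanishes. After $s_j'$, let $u_j$ rise linearly to zero over a time $\ell$.

Put $y=v_{j-1}(s_j')$ and $z=-u_{j-1}(s_j')>0$. The last piece covers the distance $y\ell-z\ell^2/3$. For $\ell=\ell_0=T_{j-1}-s_j'$ it copies CAV $j-1$ and stops $\delta$ short of $L$. For small $\delta$, the derivative $y-2z\ell_0/3$ is positive, by induction and the choice of $b$. The implicit function theorem gives a length $\ell>\ell_0$, tending to $\ell_0$ as $\delta\to0$, for which CAV $j$ reaches $L$ at $T_j=s_j'+\ell$.

We have $u_j\le u_{j-1}$ throughout, so the gap is convex and non-negative. The control $u_j$ is concave with positive slopes, and all its corners lie in the contact interval $[s_j,s_j']$. Assumption 1 holds since the CAV never brakes fully. The trajectory is thus optimal for every $\gamma\ge0$, and $u_j$ has two more arcs than $u_{j-1}$. For small $\delta$, all $n$ CAVs are in the CZ at $t_n^0$. Hence the bound $2n+5$ cannot be lowered below $2n-1$.

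*A touch point.* In the safety-constrained example without exit in [1], $L=400$ m, $\gamma=0.1$ and $\delta=10$ m. CAV $k$ enters at time $0$ at $10$ m/s and is unconstrained, and CAV $i$ enters at $2$ s at $13$ m/s. The control reported there copies CAV $k$ from $14.31$ s onward. Its successive slopes are $0.0263$, $-0.0073$ and $0$, with no speed or control limit active. It is not concave, so it is not an extremal of $P$.

Solving (11) with $T=\theta_i\approx32.76$ s gives the rounded values
$$\tau=14.23,\qquad \omega=0.1269,\qquad \alpha_1=0.0263,\qquad \alpha_2=-0.00685 .$$
This trajectory is feasible and satisfies (C1)–(C3). CAV $i$ touches the constraint once, falls back by about 7 cm, and closes the gap again on arrival. The numerical difference from [1] is small, but the optimal trajectory has no safety-constrained arc.

## V. Conclusions and Future Work

For strictly feasible data and a positive minimum speed, we have shown that the CZ problem of [1] has a unique extremal. In a lane of optimally controlled CAVs that hold their speed just after the CZ, the safety constraint is active on at most four intervals. With common control limits it is active on at most one, and the optimal control consists of a saturated ramp, a copy of the leader's control and a second saturated ramp, where the last two pieces may be absent.

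Our proofs do not cover data on the boundary of feasibility, a zero minimum speed, a prescribed speed at the MZ entry, or the speed-dependent safety constraint of [7]–[9]. Whether similar bounds hold in those settings remains open.

## References

[1] Y. Zhang and C. G. Cassandras, "Decentralized optimal control of connected automated vehicles at signal-free intersections including comfort-constrained turns and safety guarantees," arXiv:1903.04600, 2019.

[2] A. A. Malikopoulos, C. G. Cassandras, and Y. J. Zhang, "A decentralized energy-optimal control framework for connected automated vehicles at signal-free intersections," *Automatica*, vol. 93, 2018.

[3] X. Meng and C. G. Cassandras, "Eco-driving of autonomous vehicles for nonstop crossing of signalized intersections," *IEEE Trans. Automation Science and Engineering*, vol. 19, no. 1, pp. 320–331, 2022.

[4] A. M. I. Mahbub and A. A. Malikopoulos, "Conditions to provable system-wide optimal coordination of connected and automated vehicles," *Automatica*, vol. 131, 109751, 2021.

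[5] F. N. Tzortzoglou, L. E. Beaver, and A. A. Malikopoulos, "Closed-form characterization of constrained double-integrator optimal control," arXiv:2604.13007, 2026.

[6] J. Han, A. Sciarretta, L. L. Ojeda, G. De Nunzio, and L. Thibault, "Safe- and eco-driving control for connected and automated electric vehicles using analytical state-constrained optimal solution," *IEEE Trans. Intelligent Vehicles*, vol. 3, no. 2, pp. 163–172, 2018.

[7] W. Xiao and C. G. Cassandras, "Decentralized optimal merging control for connected and automated vehicles," arXiv:1809.07916, 2018.

[8] Y. Zhang and C. G. Cassandras, "Joint time and energy-optimal control of connected automated vehicles at signal-free intersections with speed-dependent safety guarantees," arXiv:1903.05692, 2019.

[9] A. A. Malikopoulos, L. E. Beaver, and I. V. Chremos, "Optimal time trajectory and coordination for connected and automated vehicles," *Automatica*, vol. 125, 109469, 2021.

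[10] L. E. Beaver, "LQ-OCP: Energy-optimal control for LQ problems," arXiv:2310.00168, 2023.

[11] A. E. Bryson, W. F. Denham, and S. E. Dreyfus, "Optimal programming problems with inequality constraints I: Necessary conditions for extremal solutions," *AIAA Journal*, vol. 1, no. 11, pp. 2544–2550, 1963.

[12] R. F. Hartl, S. P. Sethi, and R. G. Vickson, "A survey of the maximum principles for optimal control problems with state constraints," *SIAM Review*, vol. 37, no. 2, pp. 181–218, 1995.

[13] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

[14] R. T. Rockafellar, "Generalized Hamiltonian equations for convex problems of Lagrange," *Pacific J. Math.*, vol. 33, 1970.

[15] F. Gazzola, H.-C. Grunau, and G. Sweers, *Polyharmonic Boundary Value Problems*. Springer, 2010.
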